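\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\IRON}{\textsc{IRON}\(_{\mathrm{FI}}\)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}_{\mu,L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lt}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{How Much Noise Can an Implicit Step Add?\\[1mm]
\large Implicit Steps, Larger Noise: A Sharp Comparison of IRON with Its Flow}
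\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the implicit resolvent method \IRON{} of Leplat and Hildebrand
with the noisy accelerated flow that it discretizes, on the same objective
and under the same isotropic noise. On every quadratic, the method has the
smaller stationary mean-square error. We show that this fails for smooth
strongly convex objectives, and we determine by how much. In dimension \(n\),
with condition number \(\kappa\), equilibrium damping and stepsize
\(\alpha\ge1\), the worst-case ratio of the two errors is
\[
\min\bigl\{n^2,\ (\kappa/\alpha)^{2/3},\ \kappa/\alpha\bigr\}
\]
up to universal constants. The same law holds for the variances. In
particular, noise reduction is guaranteed only for stepsizes of order at least
\(\kappa\). The upper bound combines an energy estimate that is uniform in the
stepsize with a chaining argument over sublevel sets. The lower bound is
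attained by ridge-regularized squared-hinge losses. On these objectives,
damping the stiff coordinates removes a force that keeps the flow near the
minimizer.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Leplat and Hildebrand~\cite{iron} apply Backward Euler to a noisy accelerated
gradient flow. They prove that the resulting method, \IRON{}, has stationary
mean-square error \(O(1/\alpha)\) for large stepsizes \(\alpha\), and they
read this as a reduction of noise by the integrator. Their bound is uniform
over a class of objectives. It does not compare the method with the flow on a
given objective, although the flow has a stationary error of its own. We ask:
\begin{quote}
\emph{Is \IRON{} always less noisy than the flow it discretizes?
If not, how much noisier can it be?}
\end{quote}
Quadratics suggest a positive answer, because the implicit step lowers the
variance in every eigendirection. We show that the answer is negative, and we
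find the worst case jointly in the dimension, the condition number and the
stepsize.

\paragraph{Mathematical setup.}
With frozen damping \(\gamma>0\) and noise level \(\rho>0\), the flow
of~\cite{iron} is
\begin{equation}\label{eq:flow}
dx_t=(v_t-x_t)\,dt,\qquad
dv_t=\Bigl(\frac{\mu}{\gamma}(x_t-v_t)-\frac1\gamma\nabla f(x_t)\Bigr)dt
+\rho\,dW_t .
\end{equation}
With \(\tau=1/\alpha+\mu/\gamma\) and \(\lambda=\alpha/(\gamma(1+\tau))\), the
method is
\begin{equation}\label{eq:iron}
x_{k+1}=\prox_{\lambda f}\Bigl(x_k+
\frac{v_k-x_k+\rho\sqrt\alpha\,\eta_k}{1+\tau}\Bigr),
\qquad v_{k+1}=x_{k+1}+\frac{x_{k+1}-x_k}{\alpha}.
\end{equation}

\begin{remark}
The damping update of~\cite{iron} converges geometrically to \(\gamma=\mu\).
This is therefore the main case for stationary questions. Other frozen values
are treated in Section~\ref{sec:general}.
\end{remark}

\paragraph{Minimal assumptions.}
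The following are in force throughout.

\begin{assumption}[Objective]
The function \(f\) lies in the class \(\cF\) of \(\mu\)-strongly convex
functions on \(\R^n\) with \(L\)-Lipschitz gradient, where \(0<\mu\le L\).
Its minimizer is \(x^\star\), and \(\kappa=L/\mu\).
\end{assumption}

\begin{assumption}[Isotropic noise]
The process \(W_t\) is a standard Brownian motion, and the \(\eta_k\) are
independent \(\mathcal N(0,I_n)\) vectors. We set \(\sigma^2=n\rho^2\).
\end{assumption}

We write \(\MSE_\alpha\) and \(\Var_\alpha\) for \(\E\norm{x-x^\star}^2\) and
\(\E\norm{x-\E x}^2\) under the stationary law of~\eqref{eq:iron}. We write
\(\MSE_0\) and \(\Var_0\) for the same quantities at the equilibrium
of~\eqref{eq:flow}. Our object of study is the \emph{heating factor}
\[
\cH:=\sup_{f\in\cF}\frac{\MSE_\alpha(f)}{\MSE_0(f)} .
\]

\subsection{Related work.}

\emph{Implicit discretizations of Langevin dynamics.}
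Peskin and Schlick~\cite{peskin} used Backward Euler to damp the fast modes of
Langevin dynamics. Ergodicity and small-step expansions for implicit schemes
are studied in~\cite{msh,kopec}. For the overdamped \(\theta\)-method,
Hodgkinson, Salomone and Roosta~\cite{hodgkinson} prove ergodicity at large
steps, Wasserstein error bounds, and a large-step limit theorem for a fixed
objective. They also compute the stationary covariance for Gaussian targets,
where the fully implicit scheme always underestimates the variance; see
also~\cite{klatzer}.

\emph{Stiff coordinates and effective forces.}
Fluctuating stiff coordinates exert an entropic force on the other
coordinates, an effect that goes back at least to Fixman~\cite{fixman}. Li,
Abdulle and E~\cite{lae} showed that implicit methods miss the invariant law
of unresolved fast variables and can therefore produce the wrong effective
dynamics. This is the closest precursor of our lower bound, and the
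qualitative mechanism is theirs.

\emph{Noise amplification and stationary concentration.}
The stationary error of explicit momentum methods is bounded over function
classes in~\cite{mrj,vsl}. Altschuler and Talwar~\cite{at} prove concentration
of the stationary law of the explicit Langevin algorithm for steps \(O(1/L)\).
Under strong convexity these bounds, like that of~\cite{iron}, depend on the
objective through \((\mu,L)\), and not through the variance of the diffusion.

\emph{Convex geometry and chaining.}
Lemma~\ref{lem:geometry} adapts two facts about convex bodies to sublevel
sets: the radius bound of Kannan, Lov\'asz and Simonovits~\cite{kls}, and the
covering bound of Hartzoulaki~\cite{hartz} (see also~\cite{bgvv}). The idea of
controlling a projection of Gaussian noise by a localized Gaussian supremum
comes from least-squares theory; see Chatterjee~\cite{chatterjee}.

\emph{Positioning.}
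The bound of~\cite{iron} gives \(\cH=O(1/\alpha)\) above a threshold, with a
constant and a threshold that depend on \((\mu,L,\gamma)\). Our results are
consistent with it. We are not aware of an earlier determination of the
heating factor of an implicit scheme, or of a bound on it that is independent
of the conditioning.

\subsection{Contributions.}

First, we prove \(\MSE_\alpha\le900\,n^2\,\Var_0\) for every objective, every
stepsize and every damping (Proposition~\ref{prop:allsteps}).

Second, for \(\gamma=\mu\) and \(\alpha\ge1\), we prove the interpolation
inequality
\[
\MSE_\alpha\le C\,(\sigma^2/\alpha)^{2/3}\,\Var_0^{1/3}
\]
with a universal constant (Proposition~\ref{prop:interp}). It improves the
\(O(\sigma^2/\alpha)\) bound whenever \(\Var_0\ll\sigma^2/\alpha\).

Third, we construct objectives on which these bounds are attained up to
constants (Proposition~\ref{prop:hinge}).

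Finally, we deduce \(\cH\asymp\min\{n^2,(\kappa/\alpha)^{2/3},\kappa/\alpha\}\)
for \(\gamma=\mu\) and all \(n,\kappa,\alpha\ge1\) (Theorem~\ref{thm:main}).
The supremum of \(\cH\) over all stepsizes and dampings has order
\(\min\{n^2,\kappa\}\) (Corollary~\ref{cor:all}).

\subsection{Notation.}
The Euclidean norm is \(\norm{\cdot}\). For a real random variable,
\(\Lt{Z}=(\E Z^2)^{1/2}\). We write \(z_\pm=\max\{\pm z,0\}\). The constants
\(c,C>0\), and those implicit in \(\lesssim\), \(\gtrsim\) and \(\asymp\), are
universal: they depend on no parameter of the problem or the method.

\subsection{Organization of the paper.}
Section~\ref{sec:model} puts the flow and the method in common units.
Section~\ref{sec:theory} gives the upper bounds, the extremal objectives and
the main theorems. Section~\ref{sec:conclusion} lists what remains open. The
longer proofs are in Appendix~\ref{app}.

\section{Model - The flow and the implicit step in common units}
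\label{sec:model}

\subsection*{Step 1: Equilibrium of the flow}
In the variable \(y=v-x\), system~\eqref{eq:flow} is a kinetic Langevin
equation with friction \(1+\mu/\gamma\). Its equilibrium is the Gibbs density
proportional to \(\exp(-(f(x)+\gamma\norm y^2/2)/T)\), where
\[
T=\frac{\gamma^2\rho^2}{2(\gamma+\mu)} .
\]
Thus \(\MSE_0\) and \(\Var_0\) are moments of \(\pi\propto e^{-f/T}\).

\subsection*{Step 2: Two-step form of the method}
Put \(d_k=\alpha(v_k-x_k)\), so that \(d_k=x_k-x_{k-1}\) for \(k\ge1\). Let
\(\beta=(1+\alpha+\alpha\mu/\gamma)^{-1}\). Then
\(\lambda=\alpha^2\beta/\gamma\) and
\(\rho^2\alpha/(1+\tau)^2=2\lambda T(1-\beta)\). Hence
\[
x_{k+1}=\prox_{\lambda f}\bigl(x_k+\beta d_k+
\sqrt{2\lambda T(1-\beta)}\,\eta_k\bigr).
\]

\subsection*{Step 3: Rescaling}
Measure \(x-x^\star\) in units of \(\sqrt{\lambda T}\), and set
\[
V(x)=\frac{f(x^\star+\sqrt{\lambda T}\,x)-f(x^\star)}{T},\qquad
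a=\lambda\mu,\qquad A=\lambda L,\qquad s=\sqrt{2(1-\beta)} .
\]
As \(f\) ranges over \(\cF\), the function \(V\) ranges over all
\(a\)-strongly convex, \(A\)-smooth functions with minimum \(V(0)=0\). The
equilibrium is \(\pi\propto e^{-V}\), and the method becomes
\begin{equation}\label{eq:chain}
x'=x+d',\qquad d'=\beta d-\nabla V(x')+s\eta .
\end{equation}
Here primes denote the next iterate, and \(\eta\sim\mathcal N(0,I_n)\) is
independent of \((x,d)\).

\paragraph{Summary of the reduction.}
Ratios of second moments are unchanged, so we use these units unless stated
otherwise. If \(\alpha\ge1\), then \(\beta\le1/2\) and \(1\le s\le\sqrt2\). If
also \(\gamma=\mu\), then
\begin{equation}\label{eq:a}
a=\frac{\alpha^2}{1+2\alpha}\ge\frac13,\qquad
a\asymp1+a\asymp\alpha,\qquad 1+a>\frac\alpha2 .
\end{equation}

\section{Theory}\label{sec:theory}

\subsection{Stationary balance relations}

The results of this subsection hold for every \(\beta\in[0,1)\).

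\begin{lemma}[Stationary law]\label{lem:ergodic}
The chain~\eqref{eq:chain} has a unique stationary law, and all its moments
are finite. From every initial state, \(\E\norm{x_k}^2\to\MSE_\alpha\).
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:ergodic}.

\medskip
From now on \((x,d)\) has the stationary law. For each coordinate \(i\), put
\[
D_i=\E d_i^2,\qquad J_i=s\,\E[x_i'\eta_i]=s\,\E[d_i'\eta_i],\qquad
D=\sum_iD_i,\qquad J=\sum_iJ_i .
\]
The quantity \(J\) measures the work done by the noise in one step.

\begin{lemma}[Balance relations]\label{lem:balance}
For every \(i\), we have \(\E\,\partial_iV(x)=0\), \(J_i\le s^2/(1+a)\), and
\begin{equation}\label{eq:coord}
\E[x_i\,\partial_iV(x)]\le J_i+\beta D_i,\qquad
\E[d_i\,\partial_iV(x)]\le J_i-(1-\beta)D_i .
\end{equation}
Moreover,
\begin{equation}\label{eq:global}
\Bigl(1-\beta+\frac a2\Bigr)D\le J,\qquad
\max\{a\,\MSE_\alpha,\ \E V(x),\ D\}\le\frac{J}{1-\beta}\le\frac{2n}{1+a}.
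\end{equation}
\end{lemma}

\begin{proof}
Since \(x\) and \(x-d\) have the same law, \(\E d=0\) and
\(\E[x_id_i]=D_i/2\). Taking expectations in~\eqref{eq:chain} gives
\(\E\nabla V(x)=0\). The resolvent is \((1+a)^{-1}\)-Lipschitz, so \(x_i'\)
differs from its value at \(\eta_i=0\) by at most \(s|\eta_i|/(1+a)\). That
value is independent of \(\eta_i\), which gives the bound on \(J_i\).

Multiply the \(i\)th coordinate of \(\nabla V(x')=\beta d-d'+s\eta\) by
\(x_i'=x_i+d_i'\), and then by \(d_i'\). This gives
\[
\E[x_i\partial_iV]=J_i+\beta\E[d_id_i']-\tfrac{1-\beta}2D_i,\qquad
\E[d_i\partial_iV]=J_i+\beta\E[d_id_i']-D_i .
\]
As \(\E[d_id_i']\le D_i\), we obtain~\eqref{eq:coord}. Strong convexity gives
\(\E\ip{\nabla V(x)}{d}\ge\E[V(x)-V(x-d)]+aD/2=aD/2\), and hence the first
part of~\eqref{eq:global}. Therefore
\(\E\ip{\nabla V(x)}{x}\le J+\beta D\le J/(1-\beta)\). Finally,
\(\ip{\nabla V(x)}{x}\ge\max\{a\norm x^2,V(x)\}\).
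\end{proof}

We also need the second moment of the energy, with a constant that does not
depend on \(a\), \(A\) or \(\beta\).

\begin{lemma}[Uniform energy bound]\label{lem:energy}
At stationarity, \(\Lt{V(x)}\le26n\).
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:energy}.

\subsection{Sublevel sets and the variance of the flow}

Let \(K_\vartheta=\{V\le\vartheta\}\) for \(\vartheta\ge0\). Let \(X\sim\pi\),
\(\bar X=\E X\), and \(\varsigma=\sqrt{\Var_0}\). If the flow has small
variance, then the sublevel sets are small in two senses.

\begin{lemma}[Radius and entropy]\label{lem:geometry}
The following hold.
\begin{enumerate}
\item[(i)] \(n\le A\varsigma^2\).
\item[(ii)] \(\norm{z-\bar X}\le\varsigma\,(n+1+V(z))\) for all \(z\in\R^n\).
\item[(iii)] A subset of \(K_\vartheta\) with pairwise distances greater than
\(\varepsilon\) has at most \(\exp(6(n+\vartheta)\varsigma/\varepsilon)\)
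points.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:geometry}.

\begin{lemma}[Correlation with Gaussian noise]\label{lem:corr}
Let \(Z\) be a square-integrable random vector, jointly defined with
\(\eta\sim\mathcal N(0,I_n)\). Put \(r^2=\E\norm{Z-\E Z}^2\) and
\(U=\Lt{V(Z)}\), and assume \(U<\infty\). Then
\[
\E\ip Z\eta\lesssim\sqrt{(n+U)\,\varsigma\,r}.
\]
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:corr}.

\subsection{Upper bounds}

\begin{proposition}[Bounds at every stepsize]\label{prop:allsteps}
For all \(\alpha>0\), \(\gamma>0\) and \(f\in\cF\),
\[
\MSE_\alpha\le\min\Bigl\{900\,n^2,\ \frac{2\kappa}{1+a}\Bigr\}\,\Var_0 .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:geometry}(ii), applied at \(x\) and at \(0\), gives
\(\norm x\le\varsigma(4n+V(x))\). By Lemma~\ref{lem:energy},
\(\sqrt{\MSE_\alpha}\le30n\varsigma\). The second bound follows
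from~\eqref{eq:global} and \(n\le A\varsigma^2=\kappa a\varsigma^2\).
\end{proof}

\begin{proposition}[Interpolation inequality]\label{prop:interp}
For all \(\alpha\ge1\), \(\gamma>0\) and \(f\in\cF\),
\begin{equation}\label{eq:interp}
\MSE_\alpha^3\lesssim\frac{n^2\,\Var_0}{a^3(1+a)}
\le\frac{\kappa^2}{a(1+a)}\,\Var_0^3 .
\end{equation}
For \(\gamma=\mu\), in the original units, the first inequality reads
\(\MSE_\alpha\lesssim(\sigma^2/\alpha)^{2/3}\Var_0^{1/3}\).
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:corr} to \(Z=x'\), conditionally on \((x,d)\). The
conditional parameters satisfy \(\E r^2\le D\) and, by
Lemma~\ref{lem:energy}, \(\E U\le26n\). Averaging and using Cauchy--Schwarz,
\[
J\lesssim(n\varsigma)^{1/2}D^{1/4}.
\]
Since \(\beta\le1/2\), \eqref{eq:global} gives \(D\le2J/(1+a)\) and
\(\MSE_\alpha\le2J/a\). Hence \(J^3\lesssim n^2\varsigma^2/(1+a)\), which
proves the first inequality. The second is Lemma~\ref{lem:geometry}(i). In the
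original units, both moments are multiplied by \(\lambda T\), which equals
\(a\rho^2/4\) when \(\gamma=\mu\). The last statement follows
from~\eqref{eq:a}.
\end{proof}

\paragraph{Interpretation.}
A large stationary error requires a large correlation \(J\) between the new
iterate and the fresh noise. The iterate stays at energy \(O(n)\), so this
correlation is limited by the number of well-separated points available at
that energy. The variance of the flow controls this number.

\subsection{Quadratic and separable objectives}

The lower bounds are governed by the parameter
\[
\Lambda:=\frac{A}{6(1+a)^2}.
\]
For \(\gamma=\mu\) and \(\alpha\ge1\), we have \(\Lambda\asymp\kappa/\alpha\).

\begin{lemma}[Elementary examples]\label{lem:simple}
\leavevmode
\begin{enumerate}
\item[(i)] Every quadratic in \(\cF\) satisfies \(\MSE_\alpha<\MSE_0\) for all
\(\alpha>0\). If \(\alpha\ge1\) and \(a\le1\), then \(V=a\norm x^2/2\)
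satisfies \(\Var_\alpha\ge\MSE_0/3\).
\item[(ii)] For \(\alpha\ge1\), some separable \(f\in\cF\) satisfies
\(\Var_\alpha\gtrsim\min\{1,\Lambda\}\,\MSE_0\). If \(\Lambda\ge C\), it
satisfies \(\Var_\alpha\ge\frac32\MSE_0\).
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:simple}.

\subsection{Extremal objectives: squared-hinge losses}

To obtain unbounded ratios, we couple the coordinates. Set
\[
B=\frac A6,\qquad m=100+\lfloor n\Lambda^{-1/3}\rfloor,\qquad N=n-1-m,\qquad
R^2=\frac{m}{a(1+a)},
\]
and write \(x=(q,u,w)\in\R\times\R^m\times\R^N\). Define two half-widths
\(\ell_1(q)=r_1+c_1q\) and \(\ell_2(q)=r_2-c_2q\), where
\[
r_1=\frac{32m}{n(1+a)},\qquad c_1=\frac1{(1+a)R},\qquad
r_2=\frac1{\sqrt B},\qquad c_2=\frac{r_2}R .
\]
With \(h(z,\ell)=\frac B2\bigl[(z-\ell)_+^2+(-z-\ell)_+^2\bigr]\), the
objective is
\begin{equation}\label{eq:hinge}
V(x)=\frac a2\norm x^2+\frac B2q_-^2
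+\sum_{i=1}^mh\bigl(u_i,\ell_1(q)\bigr)
+\sum_{j=1}^Nh\bigl(w_j,\ell_2(q)\bigr).
\end{equation}

\begin{proposition}[Heating on a squared-hinge loss]\label{prop:hinge}
There are universal constants \(n_0,\Lambda_0\) with the following property.
If \(\alpha\ge1\), \(n\ge n_0\) and \(\Lambda\ge\Lambda_0\),
then~\eqref{eq:hinge} is \(a\)-strongly convex and \(A\)-smooth, has minimum
\(V(0)=0\), and satisfies
\[
\MSE_0\lesssim R^2\Bigl[\frac1{n^2}+
\Bigl(\frac{a(1+a)}{\kappa^2}\Bigr)^{1/3}\Bigr],\qquad
\MSE_\alpha\ge10^{-4}R^2,\qquad
\Var_\alpha\gtrsim\frac a{1+a}R^2 .
\]
\end{proposition}
\noindent\textbf{Proof.} See Appendix~\ref{app:hinge}.

\paragraph{Interpretation.}
The following picture explains the choice of parameters. The \(u_i\) lie in
channels that widen as \(q\) grows, and the \(w_j\) lie in much narrower
channels that close as \(q\) grows. Each coordinate presses on its walls.
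Under the flow, the pressure is inversely proportional to the width. The
narrow channels then dominate and hold \(q\) near zero. Under the method, the
pressure is set by the size of one noise increment, and it is comparable in
all channels. The wide channels have steeper walls, so they now dominate and
push \(q\) to distance of order \(R\).

\subsection{The heating factor at equilibrium damping}

\begin{theorem}[Sharp heating law]\label{thm:main}
Let \(\gamma=\mu\). For all \(n\ge1\), \(\kappa\ge1\), \(\rho>0\) and
\(\alpha\ge1\), put
\[
\Phi=\min\Bigl\{n^2,\ \Bigl(\frac\kappa\alpha\Bigr)^{2/3},\
\frac\kappa\alpha\Bigr\}.
\]
Then
\[
c\,\Phi\ \le\ \sup_{f\in\cF}\frac{\Var_\alpha}{\MSE_0}\ \le\ \cH\ \le\
\sup_{f\in\cF}\frac{\MSE_\alpha}{\Var_0}\ \le\ C\,\Phi .
\]
In particular, \(\sup_f\Var_\alpha/\Var_0\asymp\Phi\) as well.
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:main}.

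\begin{corollary}[Threshold for noise reduction]
Let \(\gamma=\mu\), in any dimension. If \(\alpha\ge4\kappa\), then
\(\MSE_\alpha<\MSE_0\) for every \(f\in\cF\). If \(1\le\alpha\le c\kappa\),
then \(\MSE_\alpha\ge\frac32\MSE_0\) for some \(f\in\cF\).
\end{corollary}
\begin{proof}
Combine~\eqref{eq:a} with Proposition~\ref{prop:allsteps} and
Lemma~\ref{lem:simple}(ii).
\end{proof}

\paragraph{Takeaway.}
There are three regimes. For \(1\le\alpha\le\kappa/n^3\), the worst-case
heating has order \(n^2\). For larger steps up to \(\kappa\), it decays like
\(\alpha^{-2/3}\). The \(1/\alpha\) law governs the comparison with the flow
only from \(\alpha\asymp\kappa\) onward. The effect is present in the variance
itself, so it is not only a shift of the stationary mean.

\subsection{General frozen damping}\label{sec:general}

\begin{theorem}[Heating law for general \(\gamma\)]\label{thm:general}
Let \(\alpha\ge1\), \(\gamma>0\), \(a=\lambda\mu\), and
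\[
\Phi_\gamma=\min\Bigl\{n^2,\ \Bigl(\frac{\kappa^2}{a(1+a)}\Bigr)^{1/3},\
\frac\kappa{1+a}\Bigr\}.
\]
Then \(\MSE_\alpha\lesssim\Phi_\gamma\Var_0\) for all \(f\in\cF\). If
\(a\ge1/3\), then \(\sup_f\Var_\alpha/\MSE_0\gtrsim\Phi_\gamma\). There is a
universal \(A_0\) such that \(\cH\asymp\Phi_\gamma\) whenever \(a\ge1/3\) or
\(\lambda L\ge A_0\).
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:main}.

\begin{corollary}[All stepsizes and dampings]\label{cor:all}
We have \(\sup_{\alpha,\gamma>0}\cH\asymp\min\{n^2,\kappa\}\).
\end{corollary}
\begin{proof}
The upper bound is Proposition~\ref{prop:allsteps}. The parameter
\(\lambda=\alpha^2/(\gamma(1+\alpha)+\alpha\mu)\) takes every positive value
as \(\alpha\ge1\) and \(\gamma>0\) vary. Choose \(\lambda L=A_0\). Then
\(a=A_0/\kappa\) and \(\Phi_\gamma\asymp\min\{n^2,\kappa\}\).
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:general} uses \(\alpha\ge1\) only through
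\(0\le\beta\le1/2\). Taking \(\beta=0\), the theorem also holds for the
overdamped implicit Langevin algorithm
\(x_{k+1}=\prox_{\lambda f}(x_k+\sqrt{2\lambda}\,\eta_k)\)
of~\cite{hodgkinson}, compared with its target \(\pi\propto e^{-f}\).
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

Backward Euler reduces the stationary error on every quadratic, but on a
strongly convex objective it can increase that error by a factor of order
\(n^2\), and no more. At equilibrium damping, Theorem~\ref{thm:main} gives the
order of the worst case over the whole range \(\alpha\ge1\) considered
in~\cite{iron}.

Some questions are left open. The constants are not optimized, and our values
of \(n_0\) and \(\Lambda_0\) are very large; we make no claim about the size
of the effect on typical data. For a fixed \(\alpha<1\) we prove only
Proposition~\ref{prop:allsteps}. For general damping, we have no matching
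lower bound when both \(\lambda\mu<1/3\) and \(\lambda L<A_0\). Finally, under
anisotropic noise the equilibrium of the flow is in general not a Gibbs
measure, so Lemma~\ref{lem:geometry} would need a replacement.

\appendix
\section{Appendix - Proofs}\label{app}

We often use the identity
\(\E[\varphi(X)\,\partial_iV(X)]=\E[\partial_i\varphi(X)]\) for \(X\sim\pi\).
It holds for the continuous piecewise polynomial functions \(\varphi\) below,
because \(\pi\) has Gaussian tails. For the chain, we abbreviate \(V=V(x)\),
\(V'=V(x')\) and \(g'=\nabla V(x')\).

\subsection{Proof of Lemma~\ref{lem:ergodic}}\label{app:ergodic}

Let \(z=(1-\beta)x+\beta d\). By~\eqref{eq:chain}, \(z'-z=-g'+s\eta\). We have
\(V'-V\le\ip{g'}{d'}\) and \(\ip{g'}{x'}\ge a\norm{x'}^2\). Together with
\(\frac12\norm{z'}^2-\frac12\norm z^2\le\ip{z'}{z'-z}\), and the same
inequality for \(d\), these give
\begin{align*}
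\tfrac12\norm{z'}^2-\tfrac12\norm z^2+\beta(V'-V)
&\le-(1-\beta)a\norm{x'}^2+s\ip{z'}\eta,\\
V'-V+\tfrac\beta2\bigl(\norm{d'}^2-\norm d^2\bigr)
&\le-(1-\beta)\norm{d'}^2+s\ip{d'}\eta .
\end{align*}
Add them and apply Young's inequality. For small \(\epsilon>0\), the function
\[
\mathcal L=(1+\beta)V+\tfrac\beta2\norm d^2+\tfrac12\norm z^2
+\epsilon(\norm x^2+\norm d^2)
\]
then satisfies
\(\mathcal L'+\epsilon(\norm{x'}^2+\norm{d'}^2)\le\mathcal L+K\norm\eta^2\).
Here \(\epsilon\) and \(K\) depend on the parameters. Since \(\mathcal L\) is
comparable to \(\norm x^2+\norm d^2\), we get
\(\mathcal L'\le\theta\mathcal L+K\norm\eta^2\) for some \(\theta<1\). By
Minkowski's inequality, every moment is bounded uniformly in \(k\). The chain
is Feller, so the Krylov--Bogolyubov argument gives a stationary law with
finite moments.

The resolvent is a bi-Lipschitz bijection of \(\R^n\). Hence, from any initial
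state, \((\eta_0,\eta_1)\mapsto(x_2,d_2)\) is a bi-Lipschitz bijection of
\(\R^{2n}\). All two-step transition laws are therefore equivalent to Lebesgue
measure. Doob's theorem~\cite{ks} states that, when these laws are mutually
equivalent, a stationary law is unique and attracts every initial state in
total variation. The uniform moment bounds then give convergence of second
moments. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

\paragraph{Step 1: fourth moment of the increment.}
Let \(\hat d=\beta d+s\eta\). Then
\(V'-V\le\ip{\hat d-d'}{d'}\le\frac12(\norm{\hat d}^2-\norm{d'}^2)\), so
\[
0\le V'+\tfrac12\norm{d'}^2\le V+\tfrac12\norm{\hat d}^2 .
\]
Square, take expectations, and use stationarity together with
\(\E[V\norm{\hat d}^2]=\beta^2\E[V\norm d^2]+s^2n\,\E V\). This gives
\(\E\norm d^4\le\E\norm{\hat d}^4+4s^2n\,\E V\). Next,
\[
\E\norm{\hat d}^4=\beta^4\E\norm d^4+(2n+4)\beta^2s^2D+s^4n(n+2).
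\]
By~\eqref{eq:global}, both \(D\) and \(\E V\) are at most \(2n\). Hence
\((1-\beta^4)\E\norm d^4\le26s^2n^2\). Since \(1-\beta^4\ge s^2/2\), we obtain
\(\E\norm d^4\le52n^2\).

\paragraph{Step 2: one inequality for each sublevel set.}
Fix \(\vartheta>0\). The function
\(\varphi=\frac12\mathrm{dist}(\cdot,K_\vartheta)^2\) is convex and
\(1\)-smooth. Its gradient is \(\nabla\varphi(z)=z-\Pi z\), where \(\Pi\) is
the projection onto \(K_\vartheta\). Put \(p=\nabla\varphi(x)\),
\(p'=\nabla\varphi(x')\) and \(\Delta=p'-p\). Convexity of \(V\), and
convexity and smoothness of \(\varphi\), give
\[
\ip{g'}{p'}\ge(V'-\vartheta)_+,\qquad
\ip{p'}{d'}\ge\varphi(x')-\varphi(x)+\tfrac12\norm\Delta^2 .
\]
We also have \(\E\ip pd=\E\ip{p'}{d'}\) and \(\E\ip p\eta=0\). Therefore
\begin{align*}
\E(V'-\vartheta)_+&\le\E\ip{p'}{\beta d-d'+s\eta}
=\beta\,\E\ip\Delta d+s\,\E\ip\Delta\eta-(1-\beta)\E\ip{p'}{d'}\\
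&\le\E\Bigl[\norm\Delta\norm d+s\norm\Delta\norm\eta
-\frac{s^2}4\norm\Delta^2\Bigr].
\end{align*}
Now \(\norm\Delta\le\norm{d'}\), and \(\Delta=0\) unless
\(\max\{V,V'\}>\vartheta\). Completing the square gives
\[
\E(V'-\vartheta)_+\le
\E\Bigl[\bigl(\norm d\norm{d'}+\norm\eta^2\bigr)
\mathbf 1_{\{\max\{V,V'\}>\vartheta\}}\Bigr].
\]

\paragraph{Step 3: integration over the levels.}
Integrate over \(\vartheta\in(0,\infty)\). Cauchy--Schwarz, Step~1 and
\(\E\norm\eta^4\le3n^2\) give
\[
\tfrac12\Lt V^2\le(\sqrt{52}+\sqrt3)\,n\,\Lt{\max\{V,V'\}}
\le\sqrt2\,(\sqrt{52}+\sqrt3)\,n\,\Lt V .
\]
Thus \(\Lt V\le26n\). \qed

\subsection{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}

(i) Integration by parts gives
\(n=\E\ip{\nabla V(X)-\nabla V(\bar X)}{X-\bar X}\le A\varsigma^2\).

(ii) Assume \(z\ne\bar X\), and let \(\nu=(z-\bar X)/\norm{z-\bar X}\). Put
\(\xi=\ip{X-\bar X}\nu\) and \(b=\Lt\xi\le\varsigma\). Convexity and \(V\ge0\)
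give \(\ip{\nabla V(X)}{z-X}\le V(z)\). Multiply by \((\xi+b)^2\), which has
mean \(2b^2\), and integrate by parts:
\[
2b^2V(z)\ge\E\bigl[2(\xi+b)(\norm{z-\bar X}-\xi)-n(\xi+b)^2\bigr]
=2b\norm{z-\bar X}-2(n+1)b^2 .
\]
Dividing by \(2b\) proves the claim.

(iii) Let \(z_1,\dots,z_{\mathcal N}\) be such points, with
\(\mathcal N\ge2\). The ball \(Q\) with center \(\bar X\) and radius
\(\sqrt2\varsigma\) has \(\pi(Q)\ge1/2\). Choose \(\theta\in(0,1)\) with
\(\theta/(1-\theta)=3\varsigma/\varepsilon\). The balls
\((1-\theta)Q+\theta z_i\) are then disjoint. Since
\(V((1-\theta)z+\theta z_i)\le V(z)+\theta\vartheta\), each has
\(\pi\)-measure at least \(\frac12(1-\theta)^ne^{-\theta\vartheta}\). Hence
\[
\log\mathcal N\le\log2+n\log(1+3\varsigma/\varepsilon)+\theta\vartheta
\le\log2+3(n+\vartheta)\varsigma/\varepsilon .
\]
By (ii), \(\varepsilon<\mathrm{diam}\,K_\vartheta\le4(n+\vartheta)\varsigma\).
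Thus \(\log2\le3(n+\vartheta)\varsigma/\varepsilon\). \qed

\subsection{Proof of Lemma~\ref{lem:corr}}\label{app:corr}

Assume \(r>0\), so that \(U>0\). Let \(\bar Z=\E Z\). By Jensen's inequality,
\(V(\bar Z)\le U\). Define
\[
Q=\{z\in K_{2U}:\norm{z-\bar Z}\le r\},\qquad
S=\sup_{z\in Q}\ip{z-\bar Z}\eta\ge0 .
\]
Let \(\mathcal N(Q,\varepsilon)\) be the Euclidean covering number of \(Q\).
Dudley's inequality~\cite[Theorem~8.1.3]{vershynin} states that
\(\E S\lesssim\int_0^\infty\sqrt{\log\mathcal N(Q,\varepsilon)}\,d\varepsilon\).
A maximal separated subset is a net, so Lemma~\ref{lem:geometry}(iii) gives
\[
\E S\lesssim\int_0^r\sqrt{(n+U)\varsigma/\varepsilon}\,d\varepsilon
\lesssim\sqrt{(n+U)\varsigma r}.
\]
As a function of \(\eta\), \(S\) is Lipschitz with constant
\(\min\{r,\mathrm{diam}\,K_{2U}\}\lesssim\sqrt{(n+U)\varsigma r}\). By the
Gaussian Poincar\'e inequality, its standard deviation is at most this
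constant. Hence \(\Lt S\lesssim\sqrt{(n+U)\varsigma r}\).

Let \(\omega=1+\norm{Z-\bar Z}/r+V(Z)/U\), so that \(\Lt\omega\le3\). By
convexity, the point \(\bar Z+(Z-\bar Z)/\omega\) lies in \(Q\). Therefore
\(\E\ip Z\eta=\E\ip{Z-\bar Z}\eta\le\E[\omega S]\le3\Lt S\). \qed

\subsection{Proof of Lemma~\ref{lem:simple}}\label{app:simple}

(i) In an eigendirection with eigenvalue \(b\), the chain is the
autoregression
\[
(1+b)x_{k+1}=(1+\beta)x_k-\beta x_{k-1}+s\eta_k .
\]
Its stationary mean is zero. By the Yule--Walker equations, its variance is
\[
\frac1b\cdot\frac{2(1-\beta)(1+\beta+b)}{(1-\beta+b)(2+2\beta+b)} .
\]
The flow has variance \(1/b\). In the second fraction, the denominator exceeds
the numerator by \(b(1+3\beta+b)>0\). The fraction is also at least
\((1-\beta)/(1-\beta+b)\), which is at least \(1/3\) when \(\beta\le1/2\) and
\(b\le1\).

(ii) Let \(\ell=1/(2(1+a))\) and \(V(x)=\sum_i\psi(x_i)\), where
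\[
\psi(z)=\tfrac a2z^2+\tfrac{A-a}2(|z|-\ell)_+^2 .
\]
The resolvent of \(\psi\) is odd and increasing, and it maps \(1/2\) to
\(\ell\). Its input is conditionally Gaussian with variance \(s^2\ge1\).
Whatever its mean, this input has modulus at least \(1/2\) with probability at
least \(\mathbb P(|\eta_1|\ge1/2)>0.6\). The stationary mean vanishes by
symmetry and uniqueness. Hence \(\Var_\alpha\ge0.6\,n\ell^2\).

For the flow, \(1=\E[X_1\psi'(X_1)]\ge A\,\E[|X_1|(|X_1|-\ell)]\), so
\(\Lt{X_1}\le\ell+A^{-1/2}\). As \(A\ell^2=3\Lambda/2\), the first claim
follows. For the second, note that \(e^{\psi(\ell)-\psi(z)}\) is decreasing
and at least \(1\) on \([0,\ell]\), and is at most \(e^{-A(z-\ell)^2/2}\) for
\(z\ge\ell\). Thus, for \(\Lambda\ge1\),
\[
\E X_1^2\le\frac{\ell^2}3+\frac1\ell\int_0^\infty(\ell+y)^2e^{-Ay^2/2}\,dy
\le\ell^2\Bigl(\frac13+\frac C{\sqrt\Lambda}\Bigr).
\]
This is at most \(0.4\,\ell^2\) for large \(\Lambda\). \qed

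\subsection{Proof of Proposition~\ref{prop:hinge}}\label{app:hinge}

\paragraph{Step 1: parameters and regularity.}
We have \(n\Lambda^{-1/3}\le m\le100+n\Lambda^{-1/3}\) and
\(B=\Lambda(1+a)^2\). Put
\[
P:=\frac m{1+a}=aR^2=Rc_1m,\qquad
\delta:=\frac{Rc_2N}P=\frac{Nr_2}{P}=\frac{N}{m\sqrt\Lambda}
\le\Lambda^{-1/6}.
\]
For \(n_0\) and \(\Lambda_0\) large enough,
\[
N\ge\frac n2,\qquad\frac{32m}n\le0.09,\qquad B\ge200(1+a),\qquad
\delta\le0.01,\qquad r_2\le r_1 .
\]
We also have
\begin{equation}\label{eq:small}
\frac n{BR^2}\le\frac a{1+a}\Lambda^{-2/3}\le\Bigl(\frac mn\Bigr)^2\le1 .
\end{equation}
In particular \(Nc_2^2\le1\), and \(mc_1^2=a/(1+a)\le1\).

The function \(V-\frac a2\norm x^2\) equals \(B/2\) times a sum of squared
positive parts of affine functions, and it vanishes at \(0\). The squares of
their linear parts add up to
\[
(1+2mc_1^2+2Nc_2^2)q^2+2\norm u^2+2\norm w^2\le5\norm x^2 .
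\]
It is therefore convex and \(5B\)-smooth. Since \(a+5B\le A\), the function
\(V\) lies in the stated class.

Define \(F=\partial_zh\), \(G=-\partial_\ell h\) and \(e=B(|z|-|\ell|)_+\).
Considering the cases \(\ell\ge0\) and \(\ell<0\) separately gives
\begin{equation}\label{eq:forces}
zF\ge0,\qquad 0\le e\le|F|\le G,\qquad G=2B\ell_-+e .
\end{equation}

\paragraph{Step 2: the flow stays close to the minimizer.}
In this step, \((q,u,w)\) has law \(\pi\). Let
\(I(\ell)=\int_\R\exp(-az^2/2-h(z,\ell))\,dz\) and \(\zeta=\log I\). Marginals
of log-concave functions are log-concave~\cite{prekopa}, so \(\zeta\) is
concave. For \(\ell>0\),
\[
I'(\ell)=2\int_0^\infty By\,
\exp\Bigl(-\frac{a(\ell+y)^2}2-\frac{By^2}2\Bigr)dy .
\]
Thus \(I'(\ell)\le2\exp(-a\ell^2/2)\), while
\(I(\ell)\ge2\ell\exp(-a\ell^2/2)\). Hence \(0\le\zeta'(\ell)\le1/\ell\).

At \(\ell=r_2\), the bound \(a\le B/2\) gives \(a(r_2+y)^2\le1+By^2\), so
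\(I'(r_2)\ge\exp(-1/2)\). Also \(I(r_2)\le(2+\sqrt{2\pi})r_2\). Hence
\(\zeta'(r_2)\ge1/(8r_2)\).

The density of \(q\) is proportional to \(\exp(-\Psi)\), where
\[
\Psi(q)=\tfrac a2q^2+\tfrac B2q_-^2-m\zeta(\ell_1(q))-N\zeta(\ell_2(q)).
\]
Since \(\Psi'(0)=Nc_2\zeta'(r_2)-mc_1\zeta'(r_1)\), the bounds on \(\zeta'\)
give
\[
\frac n{32R}\le\frac N{8R}-\frac n{32R}\le\Psi'(0)\le\frac nR .
\]
The function \(\Psi-\frac B2q_-^2\) is convex. So \(\Psi'(q)\ge n/(32R)\) for
\(q\ge0\), and \(\Psi'(q)\le n/R+Bq\) for \(q\le0\). Integration by parts
gives \(\E[q_+^2\Psi'(q)]=2\E q_+\) and \(\E[-q_-\Psi'(q)]\le1\). Consequently,
\[
\Lt{q_+}\le\frac{64R}n,\qquad\Lt{q_-}\le\frac n{BR}+\frac1{\sqrt B}.
\]
By~\eqref{eq:small}, \(\E q^2\lesssim R^2/n^2+n/B\lesssim R^2(m/n)^2\). It
follows that \(\Lt{\ell_1}\lesssim r_1\) and \(\Lt{\ell_2}\lesssim r_2\).

Let \(z\) be one of the coordinates \(u_i,w_j\), and let \(\ell\) be its
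half-width. By~\eqref{eq:forces},
\(1=\E[z\,\partial_zV]\ge B\,\E[|z|(|z|-|\ell|)]\). Hence
\(\Lt z\le\Lt\ell+r_2\). Summing over the coordinates,
\[
\MSE_0\lesssim\frac{R^2}{n^2}+\frac nB+mr_1^2
\lesssim R^2\Bigl[\frac1{n^2}+\frac a{1+a}\Lambda^{-2/3}\Bigr].
\]
The last step uses~\eqref{eq:small}, the identity
\(mr_1^2=32^2R^2\frac a{1+a}(m/n)^2\), and
\(m/n\le100/n+\Lambda^{-1/3}\). Finally,
\(\frac a{1+a}\Lambda^{-2/3}=6^{2/3}(a(1+a)/\kappa^2)^{1/3}\). This proves the
first bound.

\paragraph{Step 3: wall forces under the method.}
From now on, expectations refer to the stationary chain. Each
\(z\in\{u_i,w_j\}\) satisfies
\begin{equation}\label{eq:z}
(1+a)z_{k+1}+F_{k+1}=(1+\beta)z_k-\beta z_{k-1}+s\eta_{k,z},
\end{equation}
where \(F_{k+1}=F(z_{k+1},\ell(q_{k+1}))\). The two terms on the left have the
same sign. With~\eqref{eq:forces}, this gives
\begin{equation}\label{eq:Fz}
\Lt F\le2\Lt z+\sqrt2,\qquad\Lt z\le\Lt\ell+\Lt F/B .
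\end{equation}

Let \(\epsilon=0.01\), and suppose for a contradiction that
\begin{equation}\label{eq:contra}
\Lt q\le\epsilon R .
\end{equation}
Then \((1+a)\Lt{\ell_1}\le0.1\) and \(\Lt{\ell_2}\le0.1\). Write \(G_i,e_i\)
for the quantities attached to \(u_i\), and \(\tilde G_j,\tilde e_j\) for
those attached to \(w_j\). By~\eqref{eq:forces} and~\eqref{eq:Fz},
\[
\Lt{e_i}\le3,\qquad\Lt{\tilde e_j}\le3 .
\]
The right side of~\eqref{eq:z} is conditionally Gaussian with variance at
least one, so its mean modulus exceeds \(0.79\). For \(z=u_i\), the modulus of
the left side is at most
\((1+a)(|\ell_1|+G_i/B)+G_i\le(1+a)|\ell_1|+2G_i\). Therefore
\[
\E G_i\ge\tfrac13 .
\]

\paragraph{Step 4: the forces cannot balance near the minimizer.}
We bound \(\E[q\,\partial_qV]\) from both sides. We have
\[
\partial_qV=aq-Bq_--c_1\sum_iG_i+c_2\sum_j\tilde G_j .
\]
Note that \((R-q)q_-\ge0\), \(q(\ell_1)_-\le0\) and \((q-R)(\ell_2)_-\ge0\).
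By~\eqref{eq:forces}, pointwise,
\[
(q-R)\,\partial_qV\ge-aR|q|+Rc_1\sum_iG_i-c_1|q|\sum_ie_i
-c_2(R+|q|)\sum_j\tilde e_j .
\]
Lemma~\ref{lem:balance} gives \(\E\,\partial_qV=0\). Using Step~3,
\begin{equation}\label{eq:low}
\E[q\,\partial_qV]\ge P\Bigl(\frac13-4\epsilon-3\delta(1+\epsilon)\Bigr)
>0.26\,P .
\end{equation}

For the upper bound, let \(\phi(q)=V(q,0,0)\), a convex function. Then
\[
\partial_qV=\phi'(q)-Y,\qquad
Y=c_1\sum_ie_i-c_2\sum_j\tilde e_j,\qquad
\Lt Y\le3(1+\delta)\frac PR .
\]
Let \(d_q\) be the \(q\)-coordinate of \(d\). Stationarity gives
\(\E[\phi'(q)d_q]\ge\E[\phi(q)-\phi(q-d_q)]=0\) and \(\Lt{d_q}\le2\Lt q\).
The second inequality in~\eqref{eq:coord} thus yields
\[
(1-\beta)D_q\le J_q+2\Lt Y\Lt q .
\]
Insert this in the first inequality of~\eqref{eq:coord}. Since
\(\beta\le1-\beta\) and \(J_q\le2/(1+a)=2P/m\),
\[
\E[q\,\partial_qV]\le2J_q+2\Lt Y\Lt q
\le P\Bigl(\frac4m+6\epsilon(1+\delta)\Bigr)<0.11\,P .
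\]
This contradicts~\eqref{eq:low}. Hence~\eqref{eq:contra} is false, and
\(\MSE_\alpha\ge10^{-4}R^2\).

\paragraph{Step 5: the variance.}
Write \(M=\MSE_\alpha\), so that \(R\le100\sqrt M\). The
inequalities~\eqref{eq:Fz} do not rely on~\eqref{eq:contra}. They give
\(\Lt{w_j}\lesssim r_2(1+\sqrt M/R)\lesssim r_2\sqrt M/R\). Since
\(Nr_2=\delta aR^2\), we get \(\sum_j\Lt{w_j}\lesssim\delta aM\).

Each \(J_i\) is at most \(s\) times the standard deviation of \(x_i\).
By~\eqref{eq:global}, and by Cauchy--Schwarz over the \(m+1\) coordinates
\((q,u)\),
\[
aM\le2J\le2\sqrt{2(m+1)\Var_\alpha}+C\delta aM .
\]
Enlarge \(\Lambda_0\) so that \(C\delta\le1/2\). Then
\[
\Var_\alpha\gtrsim\frac{a^2M^2}m\gtrsim\frac{a^2R^4}m=\frac a{1+a}R^2 .
\]
This completes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:general}}
\label{app:main}

We first prove Theorem~\ref{thm:general}, with \(A_0=11\Lambda_0\). The upper
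bound combines Propositions~\ref{prop:allsteps} and~\ref{prop:interp}. For the
lower bounds, assume \(a\ge1/3\) or \(A\ge A_0\).

If \(n\ge n_0\) and \(\Lambda\ge\Lambda_0\), Proposition~\ref{prop:hinge}
gives \(\MSE_\alpha/\MSE_0\gtrsim\Phi_\gamma\). When \(a\ge1/3\), it also
gives \(\Var_\alpha/\MSE_0\gtrsim\Phi_\gamma\).

In the remaining cases, we claim that
\(\Phi_\gamma\lesssim\min\{1,\kappa/(1+a)\}\). This is clear if \(n<n_0\).
Suppose \(\Lambda<\Lambda_0\). Then \(a\ge1/3\), since otherwise
\(\Lambda\ge3A_0/32>\Lambda_0\). Hence
\(\kappa/(1+a)=6\Lambda(1+a)/a\le24\Lambda_0\), which proves the claim.

If \(a\le1\), Lemma~\ref{lem:simple}(i) now supplies an objective with
\(\Var_\alpha/\MSE_0\gtrsim\Phi_\gamma\). If \(a\ge1\), then
\(\Lambda\ge\kappa/(12(1+a))\), and Lemma~\ref{lem:simple}(ii) does the same.
This proves Theorem~\ref{thm:general}.

For \(\gamma=\mu\), \eqref{eq:a} gives \(a\ge1/3\) and
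\(\Phi_\gamma\asymp\Phi\). Since a variance is at most the corresponding
mean-square error, Theorem~\ref{thm:main} follows. \qed

\end{document}
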